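\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Dynamic Graph Regression under Every Symmetric Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a graph with an update-efficient $n\times m$ matrix embedding changes, its least squares regression can be updated in $O(nm)$ time. Chehreghani asked whether something similar holds for least absolute deviation and other models that have no closed form. We show that, up to a factor $1+\eps$ in the objective, it holds for every symmetric norm. One data structure, which does not depend on the norm, gives a solution in $nm\cdot\poly(\eps^{-1}\log n)$ time per update. For the $l_1$, $l_\infty$ and top-$k$ norms the time is $\tO(nm/\eps^2)$. For the adjacency matrix and fixed $\eps$, we prove that this is optimal up to logarithmic factors in the real-number model. Finally, under insertions and deletions of rows, we maintain $l_p$ regression for $1\le p<2$ in $m^2\cdot\poly(\eps^{-1}\log n)$ amortized time, which is nearly the cost of recursive least squares.
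\end{abstract}

\section{Introduction}

In graph regression, each node of a graph is described by a row of an $n\times m$ matrix embedding $M$ and by a measured value, stored in a vector $b$. Given a norm on $\R^n$, the task is to attain
\[
\OPT=\min_{x}\|Mx-b\|.
\]
Networks gain and lose nodes and edges, and one would like to revise the solution after each change without solving the problem again.

Chehreghani~\cite{Che} did this for the $l_2$ norm. For the embeddings he calls \emph{update-efficient}, a change in the graph has constant rank, so the solution $M^\dagger b$ can be revised in $O(nm)$ time. He left open least absolute deviation, that is, the $l_1$ norm, and other regression models.

The difficulty is that their solutions are not stable. One update can change which residuals are large, small or zero. A solver based on reweighted least squares then needs the inverse of a matrix far from any it has stored. For a square embedding, computing that inverse takes $n^{\omega+o(1)}$ time, where $\omega$ is the exponent of matrix multiplication.

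In this paper we show that no such reweighting is needed for a $(1+\eps)$-approximation. A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Examples are all $l_p$ norms, Orlicz norms, and the top-$k$ norm, which sums the $k$ largest absolute values. Our results are as follows.
\begin{itemize}
\item For every symmetric norm and every update-efficient embedding, a $(1+\eps)$-approximate solution can be maintained in $nm\cdot\poly(\eps^{-1}\log n)$ time per update (Theorem~\ref{thm:main}). The norm and the whole vector $b$ may change at every step. Logistic and other Lipschitz losses are handled with additive error (Corollary~\ref{cor:lip}).
\item For the adjacency matrix and fixed $\eps$ the time is $\tO(n^2)$, even against an adaptive adversary (Corollary~\ref{cor:square}). Every norm and every approximation factor require $\Omega(n^2)$ time (Theorem~\ref{thm:lower}).
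\item If an update changes only a constant number of rows, then for $1\le p<2$ the time for $l_p$ regression drops to $m^2\cdot\poly(\eps^{-1}\log n)$ (Theorem~\ref{thm:rows}).
\end{itemize}

The main idea is to optimize over the residuals of a small sample of rows instead of over $x$. These determine all other residuals through a matrix whose squared entries have small row sums and small column sums. The two bounds together control the variance of a stochastic primal-dual method in every symmetric norm. For the last result, we prove that the Lewis weights of a matrix can be read from a few randomly scaled least squares problems, without iteration.

Our algorithms are randomized and do not use fast matrix multiplication. Unlike the algorithm of~\cite{Che}, they are approximate, and we do not settle the exact problem.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:hat} describes the data structure. Section~\ref{sec:sym} treats symmetric norms, Section~\ref{sec:rows} treats row updates, and Section~\ref{sec:conclusion} concludes.

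\section{Related work}\label{sec:related}

Recursive least squares~\cite{Pla} handles the insertion or deletion of a row in $O(m^2)$ time. Jiang, Peng and Weinstein~\cite{JPW} showed that, under the OMv conjecture and adaptive updates, this exponent is optimal even for approximate solutions. Faster algorithms exist for changes of single entries~\cite{San} and for Laplacian systems~\cite{DGGP}. All of these results concern the $l_2$ norm.

For other norms, the best fully dynamic bounds that we know of come from solving the problem again. For $l_1$, interior point methods take $\tO(nm+m^{2.5})$ time~\cite{BLL} or matrix multiplication time~\cite{CLS,LP}. The best announced bound on $\omega$ is $9/4$~\cite{OAI}. Sampling by Lewis weights~\cite{CP} reduces the number of rows to $\tO(m/\eps^2)$. Combined with merge-and-reduce, it gives about $m^\omega$ time per row update for fixed $\eps$. Online and sliding window versions of this sampling appear in~\cite{WY}. The stochastic method of Durfee, Lai and Sawlani~\cite{DLS} spends $\tO(m^{2.5}/\eps^2)$ time on a dense matrix even after preconditioning. For general symmetric norms, Song et al.~\cite{SWY} gave a fast static algorithm whose approximation factor grows at least as $\sqrt m$.

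Our solver descends from sampling algorithms for matrix games~\cite{GK,CHW,CJST}. The recent linear programming algorithm~\cite{LP} also uses randomized mirror descent at nearly quadratic cost. For $l_1$ and $l_\infty$ with $n=O(m)$, applying such methods to $MM^\dagger$ already gives nearly quadratic time, and we regard that case as an observation. The work here lies in treating all symmetric norms and all shapes of $M$, when $MM^\dagger$ is too large to maintain.

We also use capped exponential weights~\cite{WK}, the auxiliary sequence of~\cite{NJLS}, and the description of a symmetric norm by a few top-$k$ norms~\cite{CS}. Slowly changing leverage score samples appear in~\cite{LS}. Section~\ref{sec:rows} borrows exponential scalings from~\cite{WZ}, random projections onto hyperplanes from~\cite{SV}, and sketched leverage scores from~\cite{SS}.

\section{Preliminaries}\label{sec:prelim}

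As in~\cite{Che}, we count operations on real numbers. Arithmetic, comparisons, $\exp$, $\ln$ and random draws have unit cost. The numbers $n$ and $m$ bound the dimensions of $M$ at all times. Absent rows and columns are filled with zeros, as are the corresponding entries of $b$. We write $a_i^\top$ for row $i$ and put $d=\min(n,m)$. A \emph{residual} is a vector of the form $Mx-b$.

An \emph{update operation} inserts or deletes a node or an edge, or changes a weight. We need one property of the update-efficient embeddings of~\cite{Che}: an update operation adds $O(1)$ rank-one matrices to the padded matrix $M$, and these can be found in $O(nm)$ time. The adjacency matrix has this property. So does the Laplacian, under edge operations or when degrees are bounded.

We assume that $m$, $1/\eps$ and the number of updates are polynomial in $n$, and that $\eps<1$. The notation $\tO$ hides powers of $\log n$. \emph{With high probability} (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$, and $\kappa$ is a sufficiently large multiple of $\log n$. Unless stated otherwise, the inputs do not depend on the random choices of the algorithm.

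For $r\in\R^n$, let $r^\downarrow$ list the numbers $|r_i|$ in nonincreasing order, and let $\Top_k(r)=r^\downarrow_1+\dots+r^\downarrow_k$. A general symmetric norm is given by an oracle that returns its value and a subgradient in $\tO(nm)$ time. We use four known facts.
\begin{enumerate}
\item[(F1)] Given $A\in\R^{n\times m}$ and $A^\dagger$, the change in $A^\dagger$ caused by a rank-one change in $A$ is a sum of $O(1)$ outer products, computable in $O(nm)$ time~\cite{Mey}.
\item[(F2)] Let $\sum_{i=1}^n v_iv_i^\top=I$. Keep each $i$ independently with probability $q_i\ge\min(1,\kappa\|v_i\|_2^2)$. Then $\sum_{i\text{ kept}}v_iv_i^\top/q_i\succeq I/2$ w.h.p.~\cite{Tro}.
\item[(F3)] If $\Top_k(r)\le\Top_k(r')$ for all $k$, then $\|r\|\le\|r'\|$ for every symmetric norm~\cite[Ch.~IV]{Bha}.
\item[(F4)] On a compact convex set of Euclidean diameter $D$, there is a deterministic online algorithm with regret $O(DGT^{3/4})$ against any $T$ linear gains of Euclidean norm at most $G$. It optimizes one linear function over the set per round and plays convex combinations of the optimizers~\cite{HK}.
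\end{enumerate}

We also need samples that change slowly. Give each row $i$ two independent uniform numbers $\xi_i,\zeta_i\in[0,1]$, drawn once. Given a \emph{rate} $\pi_i>0$, round it up to the next number of the form $2^{k+\zeta_i}$ with $k\in\mathbb Z$, and let $q_i$ be the minimum of this number and $1$. The \emph{weight} of row $i$ is $\mu_i=1/q_i$ if $\xi_i\le q_i$, and $0$ otherwise. Thus $\min(1,\pi_i)\le q_i\le2\pi_i$ and $\E\mu_i=1$.

\begin{lemma}\label{lem:stable}
Let $\pi,\pi'$ be rate vectors independent of $\xi,\zeta$. W.h.p., $\mu$ has $O(\|\pi\|_1+\log n)$ nonzero entries, and the weights for $\pi$ and $\pi'$ differ in $O(\|\pi-\pi'\|_1+\log n)$ entries.
\end{lemma}
\begin{proof}
Say $\pi_i\le\pi_i'$. The two weights differ only if $\xi_i\le2\pi'_i$ and the rounded rates differ. If $\pi'_i\ge2\pi_i$, this has probability at most $4(\pi_i'-\pi_i)$. Otherwise it has probability at most $4\pi_i\log_2(\pi_i'/\pi_i)\le8(\pi_i'-\pi_i)$. Both claims follow from the Chernoff bound.
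\end{proof}

\section{Sampled hat matrices}\label{sec:hat}

The hat matrix $MM^\dagger$ has $n^2$ entries. In this section we maintain a substitute with $\tO(d)$ columns. Put
\[
\tau_i=\max\{(MM^\dagger)_{ii},\,d/n\},\qquad\text{so that}\quad d/n\le\tau_i\le1,\quad\sum_i\tau_i\le2d.
\]

\begin{definition}
Let $\mu$ be the weights for the rates $\kappa\tau_i$, let $S$ be their support, and let $C=\sum_j\mu_ja_ja_j^\top$. The \emph{sampled hat matrix} has entries $H_{ij}=a_i^\top C^\dagger a_j$ for $i\le n$ and $j\in S$. For $w\in\R^S$, let
\[
x(w)=C^\dagger\sum_{j\in S}\mu_j(b_j+w_j)a_j .
\]
\end{definition}

With $c=Mx(0)-b$, the residual of $x(w)$ has entries $c_i+\sum_j\mu_jH_{ij}w_j$. Note also that $1\le\mu_j\le n$ for $j\in S$.

\begin{lemma}\label{lem:maintain}
W.h.p., $|S|=\tO(d)$, and after $\tO(nmd)$ preprocessing time we can maintain $M^\dagger$, $\tau$, $\mu$ and $H$ in $\tO(nm)$ time per rank-one change of $M$. For any $b$ and $w$, we can compute $x(w)$ in $O(nm)$ time.
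\end{lemma}
\begin{proof}
We update $M^\dagger$ by (F1) and recompute $\tau$ and $\mu$ in $\tO(nm)$ time. The column spaces of $M$ and $M+gh^\top$ both contain $\{Mx:h^\top x=0\}$ with codimension at most one. So the two hat matrices are a common projection plus projections of rank at most one, and $\|\tau-\tau'\|_1\le2$. By Lemma~\ref{lem:stable}, $|S|=\tO(d)$ and $O(\log n)$ weights change.

Hence $B=\operatorname{diag}(\sqrt\mu)M$ undergoes $O(\log n)$ rank-one changes, and we update $B^\dagger=C^\dagger B^\top$ by (F1). This also expresses the change in $MB^\dagger$ as $O(\log n)$ outer products. The matrix $MB^\dagger$ has entries $H_{ij}\sqrt{\mu_j}$ for $j\in S$ and is zero elsewhere. So we apply these products only to the columns in the old or new sample. Finally, $x(w)=B^\dagger\operatorname{diag}(\sqrt\mu)(b+w)$.
\end{proof}

Let $\mathcal D$ be the set of powers of two in $[1,n]$, let $\ell=|\mathcal D|$, and let $\Lambda=24\ell$. Given a residual $r$, let $\operatorname{pos}(j)$ be the position of $|r_j|$ in $r^\downarrow$, with ties broken by index. Put row $j$ in \emph{class} $s\in\mathcal D$ if
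\[
s\le\min\{\operatorname{pos}(j),\,d/\tau_j\}<2s.
\]

\begin{definition}
The sample is \emph{good} for $r$ if $C\succeq M^\top M/2$ and, for each $s\in\mathcal D$, the rows of class $s$ have total weight at most $\Lambda s$.
\end{definition}

\begin{lemma}\label{lem:good}
For a fixed residual $r$, the sample is good with probability at least $2/3$. In that case $x(r|_S)$ has residual $r$, and
\begin{equation}\label{eq:H}
\sum_{j\in S}\mu_jH_{ij}^2\le2\tau_i,\qquad\sum_{i}H_{ij}^2\le4\tau_j,\qquad|H_{ij}|\le2\sqrt{\tau_i\tau_j}.
\end{equation}
If $m\ge n$, the sample is deterministic and good for every $r$.
\end{lemma}
\begin{proof}
The spectral condition holds w.h.p.\ by (F2). A row of class $s$ has $\operatorname{pos}(j)<2s$ or $\tau_j>d/(2s)$, so there are at most $6s$ such rows. The sum over $s$ of the weight of class $s$ divided by $s$ therefore has mean at most $6\ell$. It exceeds $\Lambda$ with probability at most $1/4$. If $m\ge n$, then all $\tau_i$ and $\mu_i$ equal $1$, and both conditions always hold.

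For a good sample, $C$ and $M^\top M$ have the same range. If $r=Mx-b$, then $Mx(r|_S)=MC^\dagger Cx=Mx$. The first sum in~\eqref{eq:H} equals $a_i^\top C^\dagger a_i\le2\tau_i$. The second equals $a_j^\top C^\dagger M^\top MC^\dagger a_j\le2a_j^\top C^\dagger a_j$. The last bound is the Cauchy--Schwarz inequality.
\end{proof}

\section{Dynamic graph regression under symmetric norms}\label{sec:sym}

We first solve the problem for positive combinations of top-$k$ norms, and then reduce every symmetric norm to these.

\subsection{Capped exponential weights}

The following lemma is a weighted form of a standard regret bound. Let $\mu_j>0$ be weights of total at most $\poly(n)$, and write $\ip ug_\mu=\sum_j\mu_ju_jg_j$. For $\rho\ge1$, let
\[
\mathcal C=\Big\{u:\ 0\le u_j\le1,\ \sum_j\mu_ju_j\le\rho\Big\}.
\]
Define $u(z)_j=\min(1,e^{z_j-\nu})$, where $\nu\ge0$ is least such that $u(z)\in\mathcal C$. The \emph{learner} on $\mathcal C$ with step $\eta$ receives random gain vectors $\hat g_1,\hat g_2,\dots$ and plays $u_t=u(\eta\sum_{t'<t}\hat g_{t'})$. We write $\E_t$ for expectation given the rounds before $t$. Squares of vectors are entrywise.

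\begin{lemma}\label{lem:learner}
Let $g_t=\E_t\hat g_t$. Suppose that $\eta\|\hat g_t\|_\infty\le1/2$ and that $\E_t\ip u{\hat g_t^2}_\mu\le V_t$ for all $u\in\mathcal C$. Then
\[
\E\max_{u\in\mathcal C}\sum_t\ip{u-u_t}{g_t}_\mu\le\frac{O(\rho\log n)}\eta+2\eta\sum_t\E V_t .
\]
\end{lemma}
\begin{proof}
Let $\chi(z)=e^z$ for $z\le0$ and $\chi(z)=1+z$ otherwise. Put
\[
\Phi(z)=\min_{\nu\ge0}\Big(\rho\nu+\sum_j\mu_j\chi(z_j-\nu)\Big).
\]
The minimum is attained at the $\nu$ that defines $u(z)$. We have $\Phi(0)=O(\rho\log n)$. Since $\chi(z)\ge\max(z,0)$, we have $\Phi(z)\ge\ip uz_\mu$ for all $u\in\mathcal C$. Since $\chi\circ\ln$ is concave, $\chi(z+g)\le\chi(z)+\chi'(z)(e^g-1)$. Thus for $\|g\|_\infty\le1$,
\[
\Phi(z+g)\le\Phi(z)+\ip{u(z)}{g+g^2}_\mu .
\]
Sum this along the increments $\eta\hat g_t$, and separately along the increments $\eta(g_t-\hat g_t)$, which have conditional mean zero. With $\Delta=\Phi(0)/\eta+\eta\sum_t\E V_t$, we get
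\[
\E\max_u\sum_t\ip u{\hat g_t}_\mu\le\Delta+\E\sum_t\ip{u_t}{g_t}_\mu,
\qquad
\E\max_u\sum_t\ip u{g_t-\hat g_t}_\mu\le\Delta .
\]
Adding the two bounds proves the lemma.
\end{proof}

We store the $z_j$ in a balanced search tree with subtree sums of $\mu_j$ and $\mu_je^{z_j}$. Changing one $z_j$, finding $\nu$, and drawing $j$ with probability $\mu_ju_j/\rho$ then take $\tO(1)$ time each.

\subsection{Ordered norms}

An \emph{ordered norm} has the form $f(r)=\sum_{k\in K}\gamma_k\Top_k(r)$, where $K\subseteq\{1,\dots,n\}$ is nonempty and $\gamma_k>0$. Let $\phi(s)=\sum_k\gamma_k\min(s,k)$. Then $\phi(s)$ is nondecreasing and $\phi(s)/s$ is nonincreasing. Moreover, for $1\le s\le n$,
\begin{equation}\label{eq:phi}
r^\downarrow_s\le\frac{\Top_s(r)}s\le\frac{f(r)}{\phi(s)},
\qquad\qquad
1\le\sum_{k\in K}\frac{\gamma_kk}{\phi(k)}\le2\ell .
\end{equation}
The first chain follows from $\Top_k(r)\ge\min(s,k)\Top_s(r)/s$. In the second, the lower bound follows from $\phi(k)\le\phi(n)=\sum_k\gamma_kk$. For the upper bound, the terms with $s\le k<2s$ sum to at most $2$ for each $s\in\mathcal D$.

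The next lemma is the core of the paper.

\begin{lemma}\label{lem:solver}
Suppose that $|S|=\tO(d)$. Given an ordered norm $f$ and a number $R>0$, we can compute a random vector $x$ in $\tO(nm+|K|nd/\eps^2)$ time with the following property. If $r^*$ is a residual for which the sample is good and $f(r^*)\le R$, then
\[
\E f(Mx-b)\le f(r^*)+\eps R .
\]
\end{lemma}
\begin{proof}
Scale $b$ so that $R=1$.

\medskip\noindent\emph{Step 1: the variables.}
Replace every row by two signed copies with the same $\tau$ and $\mu$. Let $\mathcal I$ index all copies and $\mathcal J$ the copies of sampled rows. Extend $H$, $c$ and all residuals to the copies by multiplying by the signs. The two sums in~\eqref{eq:H} double, and $\sum_{i\in\mathcal I}\tau_i\le4d$. The notation $\Top_k$, $f$ and $r^\downarrow$ still refers to the original vector. With $\mathcal Y_k=\{y\in[0,1]^{\mathcal I}:\|y\|_1\le k\}$, we have
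\begin{equation}\label{eq:top}
\Top_k(r)=\max_{y\in\mathcal Y_k}\ip yr=\min_{\theta\ge0}\Big(k\theta+\sum_{i\in\mathcal I}(r_i-\theta)_+\Big),
\end{equation}
and the minimum is attained at $\theta=r^\downarrow_k$.

For $s\in\mathcal D$, let $\mathcal J_s=\{j\in\mathcal J:\tau_j\le d/s\}$ and
\[
\mathcal U_s=\Big\{u\in[0,1]^{\mathcal J_s}:\sum_j\mu_ju_j\le\Lambda s\Big\}.
\]
For a family $u=(u^s)_{s\in\mathcal D}$, define
\begin{equation}\label{eq:r}
r(u)_i=c_i+\sum_{s\in\mathcal D}\frac1{\phi(s)}\sum_{j\in\mathcal J_s}\mu_jH_{ij}u^s_j .
\end{equation}
This is the residual of $x(w)$ for $w_j=\sum_s(u^s_{j,+}-u^s_{j,-})/\phi(s)$.

For each sampled row $j$ of class $s$ with respect to $r^*$, let $u^{*s}$ equal $\phi(s)|r^*_j|$ on the copy of $j$ whose sign is that of $r_j^*$. Let all other entries be zero. By~\eqref{eq:phi} and goodness, $u^{*s}\in\mathcal U_s$. By Lemma~\ref{lem:good}, $r(u^*)=r^*$.

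For $j\in\mathcal J_s$ and any $i$ we have $\tau_j/\tau_i\le n/\max(s,d)$, and this bound is at least $1$. So~\eqref{eq:H} gives
\begin{equation}\label{eq:A}
|H_{ij}|\le2,\qquad |H_{ij}|/\tau_i\le2n/\max(s,d).
\end{equation}
For $y\in[0,1]^{\mathcal I}$ and $v\in\mathcal U_s$, summing first over $j$ or first over $i$ gives
\begin{align}
\sum_{i,j}y_i\mu_jv_jH_{ij}^2&\le\min\{4\|y\|_1,\ 8\Lambda s\},\label{eq:B}\\
\sum_{i,j}y_i\mu_jv_jH_{ij}^2/\tau_i&\le\min\{4\|y\|_1,\ 8\Lambda sn/d\}.\label{eq:C}
\end{align}

\medskip\noindent\emph{Step 2: the algorithm.}
Call $k\in K$ \emph{small} if $k<d$, and \emph{large} otherwise. For large $k$, sampling finds the rows that matter often enough. For small $k$, we track them with a learner. We run $N$ rounds, for an $N$ fixed in Step~6, and keep:
\begin{itemize}
\item for each $s\in\mathcal D$, a learner on $\mathcal U_s$ with step $s/\sqrt{nN}$, which plays $u^s$;
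\item for each small $k$, a learner on $\mathcal Y_k$ with unit weights and step $\phi(k)/\sqrt{nN}$, which plays $y^k$;
\item for each large $k$, a threshold $\theta_k$, initially $0$. Here $y^k$ denotes the indicator vector of $\{i:r(u)_i>\theta_k\}$. It is never written down.
\end{itemize}
A round consists of the following steps. The draws are independent, and a vector is zero with whatever probability is left over.
\begin{enumerate}
\item For small $k$, let $\hat y^k=ke_i$ with probability $y_i^k/k$. For large $k$, let $\hat y^k=(4d/\tau_i)y_i^ke_i$ with probability $\tau_i/(4d)$.
\item For each $s$, let $\hat u^s=(\Lambda s/\mu_j)e_j$ with probability $\mu_ju_j^s/(\Lambda s)$.
\item Lay intervals of lengths $\tau_i$, $i\in\mathcal I$, end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$. Put $\hat r_i=r(\hat u)_i/\tau_i$ for selected $i$, and $\hat r_i=0$ otherwise.
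\item Give the gain $\hat r$ to the learner of each small $k$. Give the gain $-\hat g^s$ to the learner on $\mathcal U_s$, where $\hat g^s$ is $\phi(s)^{-1}\sum_k\gamma_kH^\top\hat y^k$ restricted to $\mathcal J_s$. For large $k$, set
\[
\theta_k\leftarrow\Big(\theta_k+\frac{\|\hat y^k\|_1-k}{\phi(k)\sqrt{nN}}\Big)_+ .
\]
\end{enumerate}
The output is the vector $x(w)$ that belongs to the average $\bar u$ of the $N$ plays.

The estimates $\hat y^k$ and $\hat r$ have conditional means $y^k$ and $r(u)$. Each large $k$ needs one entry of $r(u)$, which costs $\tO(d)$. At most $4d+1$ intervals are selected; they are found by binary search, and each entry of $\hat r$ costs $O(\ell)$. So a round takes $\tO(|K|d)$ time.

For the analysis, put $\theta_k=0$ for small $k$, and define
\[
\mathcal L(u,\theta,y)=\sum_k\gamma_k\big(\ip{y^k}{r(u)}+\theta_k(k-\|y^k\|_1)\big),
\qquad
W=\sum_k\frac{\gamma_k(k+\|y^k\|_1)}{\phi(k)} .
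\]
By~\eqref{eq:phi}, $W\ge1$. Let $\overline W$ be the average of $\E W$ over the rounds. We have no useful bound on $\|y^k\|_1$ for large $k$. We therefore bound all regrets in terms of $\overline W$, and cancel $\overline W$ in Step~6. Below, \emph{regret} means expected regret divided by $N$.

\medskip\noindent\emph{Step 3: the learners on $\mathcal U_s$.}
The part of $\mathcal L$ that depends on $u^s$ is $\ip{u^s}{\E_t\hat g^s}_\mu$. By~\eqref{eq:A}, the entries of $H^\top\hat y^k$ on $\mathcal J_s$ have absolute value at most $2k$ for small $k$, and at most $8(n/s)\min(s,k)$ for large $k$. Since $\phi(n)/\phi(s)\le n/s$, we get $\|\hat g^s\|_\infty\le10n/s$.

Fix $v\in\mathcal U_s$, and let $X_k=\E_t\ip v{(H^\top\hat y^k)^2}_\mu$. The numbers $\gamma_k\min(s,k)/\phi(s)$ sum to $1$, so the Cauchy--Schwarz inequality gives
\[
\E_t\ip v{(\hat g^s)^2}_\mu\le\sum_k\frac{\gamma_kX_k}{\phi(s)\min(s,k)} .
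\]
We split this sum into three parts.
\begin{itemize}
\item For small $k$, \eqref{eq:B} gives $X_k\le8\Lambda k\min(s,k)$. These terms total at most $8\Lambda\phi(n)/\phi(s)\le8\Lambda n/s$.
\item For large $k\ge s$, \eqref{eq:C} gives $X_k\le32\Lambda sn$. These terms total at most $32\Lambda n/s$, since $s\sum_{k\ge s}\gamma_k\le\phi(s)$.
\item For large $k<s$, \eqref{eq:C} gives $X_k\le16d\|y^k\|_1\le16k\|y^k\|_1$. These terms total at most $16W$, since $\phi(k)\le\phi(s)$.
\end{itemize}
So we may take $V_t=O(\Lambda Wn/s)$ and $\rho=\Lambda s$ in Lemma~\ref{lem:learner}. The regret is $\tO(\sqrt{n/N})\,\overline W$.

\medskip\noindent\emph{Step 4: the learners on $\mathcal Y_k$.}
Fix a small $k$ and $y\in\mathcal Y_k$. Call a random vector $Z$ \emph{tame} if
\[
\max_i\frac{|Z_i|}{\tau_i}\le\frac{2\Lambda n}{\phi(k)}
\qquad\text{and}\qquad
\E_t\sum_i\frac{y_iZ_i^2}{\tau_i}\le\frac{8\Lambda^2nk}{\phi(k)^2}.
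\]
For any $u^s\in\mathcal U_s$, the term of index $s$ in~\eqref{eq:r}, evaluated at $\hat u^s$, is tame. Indeed, it is zero or has entries $Z_i=\Lambda sH_{ij}/\phi(s)$. By~\eqref{eq:A} and $k<d$,
\[
\frac{|Z_i|}{\tau_i}\le\frac{2\Lambda n\min(1,s/k)}{\phi(s)}\le\frac{2\Lambda n}{\phi(k)} .
\]
By~\eqref{eq:C}, the second quantity is at most $\Lambda s\,\phi(s)^{-2}\min\{4k,8\Lambda sn/d\}$. If $s\ge k$, use the first term of the minimum with $s\le n$ and $\phi(s)\ge\phi(k)$. If $s<k$, use the second with $s/\phi(s)\le k/\phi(k)$ and $k<d$.

By Jensen's inequality, the mean of a tame vector is tame. So each of the $\ell$ terms of $r(u^*)-c$ is tame. The vector $r^*$ is tame too, because $|r_i^*|\le k/\phi(k)$ and $\sum_iy_i|r_i^*|\le2k/\phi(k)$ by~\eqref{eq:phi}, while $1/\tau_i\le n/k$.

Since $c=r^*-(r(u^*)-c)$, the vector $r(\hat u)$ is a sum of $2\ell+1$ tame vectors. Therefore $\|\hat r\|_\infty=\tO(n/\phi(k))$ and $\E_t\ip y{\hat r^2}=\tO(nk/\phi(k)^2)$. By Lemma~\ref{lem:learner}, the regret is $\tO(\sqrt{n/N})\,k/\phi(k)$. Multiplying by $\gamma_k$ and summing over small $k$ gives $\tO(\sqrt{n/N})\,\overline W$.

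\medskip\noindent\emph{Step 5: the thresholds.}
Let $\delta=\eps/(4\ell)$. For large $k$, we compare with the slightly raised threshold
\[
\theta_k^*=(r^*)^\downarrow_k+\delta/\phi(k)\le2/\phi(k).
\]
For small $k$, put $\theta_k^*=0$. The threshold of a large $k$ follows projected stochastic gradient descent on the losses $\theta_k(k-\|y^k\|_1)$, with step $\eta=1/(\phi(k)\sqrt{nN})$. The second moment of its gradient is at most
\[
k^2+\sum_i4d\,y_i^k/\tau_i\le4n(k+\|y^k\|_1).
\]
Telescoping $(\theta_k-\theta_k^*)^2$ bounds the regret by $(\theta_k^*)^2/(2\eta N)$ plus $2\eta n$ times the average of $\E(k+\|y^k\|_1)$. Multiplying by $\gamma_k$ and summing gives at most $4\sqrt{n/N}\,\overline W$.

\medskip\noindent\emph{Step 6: conclusion.}
Let $\overline{\mathcal L}$ be the average of $\E\mathcal L(u,\theta,y)$ over the rounds. For large $k$, the term of index $k$ in $\mathcal L$ is at least $\gamma_k\Top_k(r(u))$, by~\eqref{eq:top}. Convexity for large $k$ and Step~4 for small $k$ give
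\[
\E f(r(\bar u))\le\overline{\mathcal L}+\tO(\sqrt{n/N})\,\overline W .
\]
By Steps~3 and~5, $\overline{\mathcal L}$ exceeds the average of $\E\mathcal L(u^*,\theta^*,y)$ by at most $\tO(\sqrt{n/N})\,\overline W$. By~\eqref{eq:top}, \eqref{eq:phi} and the bound $\|y^k\|_1\le k$ for small $k$,
\[
\mathcal L(u^*,\theta^*,y)\le f(r^*)+\delta\sum_k\frac{\gamma_k(k-\|y^k\|_1)}{\phi(k)}\le f(r^*)+\delta(4\ell-W).
\]
Altogether,
\[
\E f(r(\bar u))\le f(r^*)+\eps+\big(\tO(\sqrt{n/N})-\delta\big)\overline W .
\]
For a suitable $N=\tO(n/\eps^2)$ the last term is nonpositive. In Steps~3 and~4, the step times the largest gain is $\tO(\sqrt{n/N})$, so this choice can also be made to meet the step condition of Lemma~\ref{lem:learner}.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $M$ be an $n\times m$ update-efficient embedding. After $\tO(nmd)$ preprocessing time, the following holds w.h.p. Each update operation takes $\tO(nm)$ time. At any moment, given a vector $b$ and a symmetric norm, we can find $x$ with
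\[
\|Mx-b\|\le(1+\eps)\OPT
\]
in $nm\cdot\poly(\eps^{-1}\log n)$ time. For the top-$k$ norms, which include $l_1$ and $l_\infty$, the time is $\tO(nm/\eps^2)$.
\end{theorem}
\begin{proof}
Maintain $O(\log n)$ independent copies of the structure of Lemma~\ref{lem:maintain}. Fix an optimal residual $r^*$. The least squares residual $r_0=MM^\dagger b-b$ satisfies
\[
\OPT\le\|r_0\|\le\sqrt n\,\|e_1\|\,\|r_0\|_2\le n\|e_1\|\,\|r^*\|_\infty\le n\,\OPT .
\]
If $r_0=0$ we are done. Otherwise, one of the guesses $R=2^{-i}\|r_0\|$ with $0\le i\le\log_2n$ lies in $[\OPT,2\,\OPT]$. We try every copy and every guess, and return the best solution found. Consider the correct guess.

For a top-$k$ norm, apply Lemma~\ref{lem:solver} with accuracy $\eps/4$. If the sample is good for $r^*$, Markov's inequality shows that the excess over $\OPT$ is at most $\eps\,\OPT$ with probability at least $1/2$. By Lemma~\ref{lem:good}, some copy succeeds w.h.p.

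For a general norm, consider a copy that is good for $r^*$; one exists w.h.p. Let $K$ consist of $k_1=1$ and $k_{i+1}=\min\{n,\lfloor(1+\eps)k_i\rfloor+1\}$. Then $L=|K|=O(\eps^{-1}\log n)$. Cut $1,\dots,n$ into blocks that end at the elements of $K$, and let $r^\flat$ be $r^\downarrow$ averaged within each block. Then $\Top_k(r^\flat)=\Top_k(r)$ for $k\in K$. Passing from $r$ to $r^\flat$ increases no symmetric norm.

Every $k\le n$ lies in $[k',(1+\eps)k']$ for some $k'\in K$, and then $\Top_k\le(1+\eps)\Top_{k'}$. Also, $\Top_{k'}$ is convex, and it is additive on nonnegative nonincreasing vectors. So (F3) gives, for all $r_1,\dots,r_T$,
\begin{equation}\label{eq:flat}
\Big\|\frac1T\sum_tr_t\Big\|\le(1+\eps)\Big\|\frac1T\sum_tr_t^\flat\Big\| .
\end{equation}

Let $\mathbf 1_k$ be the indicator vector of $\{1,\dots,k\}$, and let $h_k=\mathbf 1_k/\|\mathbf 1_k\|$. We can write $r^\flat=\sum_{k\in K}\beta_k(r)h_k$, where
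\[
0\le\beta_k(r)\le\|\mathbf 1_k\|\Top_k(r)/k\le\|r\|
\]
and the last inequality follows from (F3). So the ordered norm $g(r)=\sum_{k\in K}\|\mathbf 1_k\|\Top_k(r)/k$ satisfies $\|\beta(r)\|_1\le g(r)\le L\|r\|$.

Run the algorithm of (F4) on the image of the dual unit ball under the map $z\mapsto(\ip z{h_k})_{k\in K}$. This set lies in $[-1,1]^K$, and one subgradient of the norm maximizes any given linear function over it. In round $t$ the algorithm plays the image of a known vector $z_t$ of the dual ball. Define
\[
f_t(r)=\ip{z_t^\flat}{r^\flat}+(\eps/L)\,g(r).
\]
Summation by parts shows that $f_t$ is an ordered norm with index set $K$. The dual norm is symmetric, so $f_t(r^*)\le(1+\eps)\OPT\le2R$.

Goodness does not depend on the norm. We may therefore apply Lemma~\ref{lem:solver} to $f_t$, with bound $2R$ and accuracy $\eps/2$. The expected value of the result is at most $\OPT+2\eps R$. By Markov's inequality, the value is at most $\OPT+3\eps R$ with probability at least $\eps/4$. The best of $O(\eps^{-1}\log n)$ runs thus gives, w.h.p., a residual $r_t$ with
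\[
\ip{z_t}{r_t^\flat}\le f_t(r_t)\le\OPT+3\eps R,
\qquad
\|\beta(r_t)\|_1\le4LR/\eps .
\]
We hand the gain vector $\beta(r_t)$ to the online algorithm. Its gain at the image of $z$ is $\ip z{r_t^\flat}$. For some $T=\poly(L/\eps)$ the average regret is at most $\eps R$, which means that
\[
\Big\|\frac1T\sum_tr_t^\flat\Big\|\le\OPT+4\eps R .
\]
By~\eqref{eq:flat}, the average of the $T$ solutions is a $(1+O(\eps))$-approximation. Rescaling $\eps$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:square}
For the adjacency embedding, regression under any symmetric norm can be maintained within a factor $1+\eps$ in $n^2\cdot\poly(\eps^{-1}\log n)$ time per update operation, even if the updates depend on earlier outputs. The same holds for the Laplacian under edge operations, and under all operations if degrees are bounded.
\end{corollary}
\begin{proof}
Here $m=n$. By Lemma~\ref{lem:good}, the stored structure is deterministic and good for every residual. Each solution uses fresh randomness.
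\end{proof}

The method also covers losses that are not norms, such as the logistic, hinge, Huber and quantile losses.

\begin{corollary}\label{cor:lip}
Let $F(r)=\sum_i\psi_i(r_i)$, where the $\psi_i$ are convex and $1$-Lipschitz, with values and subgradients computable in constant time. Suppose that $F(Mx-b)$ has a minimizer $x^*$, and that a bound $R\ge\|Mx^*-b\|_1$ is given. Then the same data structure minimizes $F(Mx-b)$ to additive error $\eps R$ in $\tO(nm/\eps^2)$ time, w.h.p.
\end{corollary}
\begin{proof}
Run the algorithm of Lemma~\ref{lem:solver} for $f=\Top_n$, with no threshold. Define $y^n$ on the two copies of row $i$ as the positive and negative parts of $\psi_i'(r(u)_i)$. Then $W\le2$ and $F(r(u))-F(r^*)\le\ip{y^n}{r(u)-r^*}$, where $r^*=Mx^*-b$. Step~3 bounds the expected average of the right side by $\tO(\sqrt{n/N})R$. Conclude by convexity and Markov's inequality, as for top-$k$ norms.
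\end{proof}

The quadratic time for the adjacency embedding cannot be improved in our model. The proof is a dimension count of a kind familiar in algebraic complexity.

\begin{theorem}\label{thm:lower}
Fix any norm and any finite approximation factor. An algorithm for the adjacency embedding of weighted directed graphs that succeeds with probability at least $1/2$ needs $\Omega(n^2)$ worst-case time per node insertion, however long its preprocessing takes.
\end{theorem}
\begin{proof}
Let $B\in(0,1)^{N\times N}$ and $v\in(0,1)^N$. Consider the equations
\[
x_0=1,\qquad x'+vx_0=0,\qquad x''+Bx'=0 .
\]
Create one node for each scalar equation and one for each variable. Join equations to variables by edges weighted with the coefficients. Measured values are the right sides at equation nodes and zero at variable nodes. Thus $n=4N+2$. Preprocess the graph without the node $x_0$; this graph does not involve $v$. Then insert that node. Now $\OPT=0$, so any approximate solution has $x''=Bv$.

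By Fubini's theorem, we can fix the random choices so that the algorithm succeeds within its time bound on a set of pairs $(B,v)$ of positive measure. There are countably many computation paths, so we may assume that all these pairs follow the same path. Suppose that the insertion reads $s$ stored numbers on this path. They form an analytic function $\Theta(B)\in\R^s$, and the output $x''$ is an analytic function $\Psi(\Theta(B),v)$. The identity $\Psi(\Theta(B),v)=Bv$ holds on a set of positive measure, and hence on a product of two open balls. So $\Theta$ is continuous and injective on an open subset of $\R^{N^2}$. This forces $s\ge N^2$.
\end{proof}

\section{Least absolute deviation under row updates}\label{sec:rows}

Suppose now that each node carries $m\le n$ local features, so that an update operation changes only a few rows. We treat the insertion and deletion of single rows, starting from the empty matrix. Fix $p\in[1,2)$. In this section $a_i$ denotes a row of $A=[M\ \ b]$, and zero rows are ignored.

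The $l_p$ \emph{Lewis weights} of $A$ are the unique positive numbers $w_i$ with
\[
w_i^{2/p}=a_i^\top Q^\dagger a_i,\qquad Q=\sum_iw_i^{1-2/p}a_ia_i^\top .
\]
They satisfy $w_i\le1$ and $\sum_iw_i\le m+1$. We use the following sampling theorem~\cite{CP}, in the high-probability form of~\cite[Appendix~A]{WY}.
\begin{enumerate}
\item[(F5)] For some $\alpha=\tO(\eps^{-2})$, keep the rows independently with probabilities $q_i\ge\min(1,\alpha w_i)$ and scale them by $q_i^{-1/p}$. W.h.p., this preserves $\|Az\|_p$ within a factor $1\pm\eps$ for all $z$.
\end{enumerate}

One update can change every Lewis weight, so $Q$ does not change by low rank. The next lemma replaces $Q$ by a matrix that does.

\begin{lemma}\label{lem:lewis}
Let $E_i$ be independent exponential variables of mean $1$, and let $C=\sum_iE_i^{-2/p}a_ia_i^\top$.
\begin{enumerate}
\item[(a)] W.h.p., $Q\preceq\tO(1)\,C$.
\item[(b)] For each $i$, with probability at least $1/2$, $a_i^\top C^\dagger a_i\ge w_i^{2/p}/O(\log n)$.
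\end{enumerate}
\end{lemma}
\begin{proof}
Choose coordinates on the row space so that $Q=I$. Then $a_j=w_j^{1/p}v_j$ for unit vectors $v_j$, and
\[
\sum_jw_jv_jv_j^\top=I,\qquad C=\sum_jt_j^{-2/p}v_jv_j^\top,\qquad\text{where }t_j=E_j/w_j .
\]

(a) Keep every row with $w_j\ge1/(2\kappa)$. W.h.p., all these rows have $t_j\le2\kappa^2$. Keep any other row if $t_j\le2\kappa$, which has probability $q_j\ge\kappa w_j$. In both cases $w_j/q_j\le1$. So (F2) gives $\sum_{j\text{ kept}}v_jv_j^\top\succeq I/2$, and $C\succeq I/(8\kappa^4)$.

(b) By the Cauchy--Schwarz inequality, $v_i^\top C^{-1}v_i\ge(v_i^\top z)^2/(z^\top Cz)$ for all $z\ne0$. So it suffices to find $z$ near $v_i$ with $z^\top Cz=O(\log n)$. We obtain it by projecting $v_i$ away from the heavily scaled rows, with the heaviest last.

View $t_j$ as the first arrival of a Poisson process of rate $w_j$, independently for each $j$. Let $P_{t,t'}$ be the product of the projections $I-v_jv_j^\top$ over all arrivals in the interval $(t,t')$, with later arrivals applied first. Since $\sum_jw_jv_jv_j^\top=I$, we have $\E P_{0,t}=e^{-t}I$. Since $P_{0,t}$ is a contraction, every fixed vector $y$ satisfies
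\begin{equation}\label{eq:kacz}
\E\|(P_{0,t}-I)y\|_2^2\le2(1-e^{-t})\|y\|_2^2\le2t\|y\|_2^2 .
\end{equation}
Let $T=1/100$ and $z=P_{0,T}v_i$. By~\eqref{eq:kacz} and Markov's inequality, $v_i^\top z\ge1/2$ with probability at least $0.92$.

With probability at least $0.99$, there is no arrival before time $T/n$. In that case $z^\top Cz\le Y$, where $Y$ is the sum of $t^{-2/p}(v_j^\top z)^2$ over all arrivals $(j,t)$ with $t\ge T/n$. Let $z^{j,t}$ be the vector $z$ computed with an extra arrival $(j,t)$. Mecke's formula~\cite[Theorem~4.1]{LaP} gives
\[
\E Y=\int_{T/n}^\infty t^{-2/p}\sum_jw_j\,\E(v_j^\top z^{j,t})^2\,dt .
\]
For $t>T$ we have $z^{j,t}=z$, so the inner sum is $\E\|z\|_2^2\le1$. For $t<T$, put $P=P_{0,t}$ and $y=P_{t,T}v_i$. These are independent, and $z^{j,t}=P(I-v_jv_j^\top)y$. Since $v_j^\top(I-v_jv_j^\top)=0$,
\[
v_j^\top z^{j,t}=v_j^\top(P-I)y-\big(v_j^\top(P-I)v_j\big)(v_j^\top y).
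\]
For each of the two terms, the expected squares, summed with weights $w_j$, total at most $2t$ by~\eqref{eq:kacz}. So the inner sum is at most $8t$, and
\[
\E Y\le\int_{T/n}^T8t^{1-2/p}\,dt+\int_T^\infty t^{-2/p}\,dt=O(\log n).
\]
Finally, $Y\le10\,\E Y$ with probability at least $0.9$. The three events hold together with probability more than $1/2$.
\end{proof}

\begin{theorem}\label{thm:rows}
For fixed $p\in[1,2)$, a $(1+\eps)$-approximate solution of $l_p$ regression can be maintained under insertions and deletions of rows in $m^2\cdot\poly(\eps^{-1}\log n)$ amortized time, w.h.p. For least absolute deviation the time is $\tO(m^2/\eps^4)$.
\end{theorem}
\begin{proof}
We maintain a sample of rows as in (F5), and apply Theorem~\ref{thm:main} to it.

\medskip\noindent\emph{The sample.}
Keep $O(\log n)$ independent matrices $C_l$ as in Lemma~\ref{lem:lewis}. An update changes each by rank one, so (F1) maintains all $C_l^\dagger$ in $\tO(m^2)$ time. Let $\sigma_i=\sum_la_i^\top C_l^\dagger a_i$. By Lemma~\ref{lem:lewis} there is $\lambda=\tO(1)$, $\lambda\ge1$, such that w.h.p., for all rows at all times,
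\[
w_i^{2/p}/\lambda\le\sigma_i\le\lambda w_i^{2/p}.
\]
Use the weights of Lemma~\ref{lem:stable} with the rates $\pi_i=\alpha\lambda\sigma_i^{p/2}\ge\alpha w_i$. The sample satisfies (F5). It has $\tO(m/\eps^2)$ rows, since $\|\pi\|_1=\tO(m/\eps^2)$.

\medskip\noindent\emph{The sample changes slowly.}
A deletion is an insertion reversed, so consider an insertion. Suppose that it adds $gg^\top$ to $C_l$. If $g$ is outside the range of $C_l$, then $a_i^\top C_l^\dagger a_i$ is unchanged for all old rows, and we put $z_l=0$. Otherwise, put $z_l=C_l^\dagger g/(1+g^\top C_l^\dagger g)^{1/2}$. By the Sherman--Morrison formula, the new values for the old rows are
\begin{equation}\label{eq:sigma}
\sigma_i'=\sigma_i-\sum_l(a_i^\top z_l)^2,\qquad\text{where }z_l^\top C_lz_l\le1 .
\end{equation}
By Lemma~\ref{lem:lewis}(a),
\[
\sum_i\big(\sigma_i^{p/2}-(\sigma_i')^{p/2}\big)\le\sum_i\sigma_i^{p/2-1}(\sigma_i-\sigma_i')\le\lambda\sum_lz_l^\top Qz_l=\tO(1).
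\]
So $\|\pi-\pi'\|_1=\tO(\eps^{-2})$ on the old rows. By Lemma~\ref{lem:stable}, $\tO(\eps^{-2})$ weights change.

\medskip\noindent\emph{Finding the sampled rows.}
We cannot afford to compute all rates. Let $h_i=(2\pi_i/\xi_i)^{2/p}$, so that every sampled row has $h_i\ge1$. We have $h_i=\rho_i^2\sigma_i$, where $\rho_i=(2\alpha\lambda/\xi_i)^{1/p}$ is fixed when the row is inserted. Since $p<2$, integrating over $\xi_i$ gives $\E\min(1,h_i)=O(\pi_i)$. By the Chernoff bound, w.h.p.,
\begin{equation}\label{eq:mass}
\sum_i\min(1,h_i)=\tO(m/\eps^2).
\end{equation}

Place the rows at the leaves of a balanced binary tree with $n$ slots. For a tree node $v$, let $A_v$ have the rows $\rho_ia_i^\top$ for $i$ below $v$, and zero rows elsewhere. Let $B_l$ be the matrix of scaled rows with $C_l=B_l^\top B_l$. The sum of $h_i$ over the rows below $v$ is
\[
h(v)=\sum_l\|A_vC_l^\dagger B_l^\top\|_F^2 .
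\]
Let $\Pi,\Pi'$ be independent normalized Gaussian matrices with $O(\log n)$ rows. Each preserves the Frobenius norm of a fixed matrix within a factor $1\pm0.1$ w.h.p. We maintain all $\Pi A_v$ and $\Pi'B_l$, in $\tO(m)$ time per update. After each update we compute the matrices $C_l^\dagger(\Pi'B_l)^\top$ in $\tO(m^2)$ time. Any $h(v)$ can then be estimated within a factor $2$ in $\tO(m)$ time.

We search from the root, and enter the nodes whose estimate is at least $1/2$. The search reaches every row with $h_i\ge1$, and it enters only nodes with $h(v)\ge1/4$. By~\eqref{eq:mass} there are $\tO(m/\eps^2)$ such nodes at each depth. So the search takes $\tO(m^2/\eps^2)$ time.

We keep a list of rows whose $\sigma_i$ is known exactly. A row found by the search is added if it is not yet listed, at cost $\tO(m^2)$. A row is dropped when it is deleted or when $h_i<1/8$. By~\eqref{eq:mass} the list has $\tO(m/\eps^2)$ rows, and~\eqref{eq:sigma} updates each of them in $\tO(m)$ time. The list contains all sampled rows, so it determines the sample and its weights.

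An undeleted row is dropped only if $h_i$ crosses $1/8$ in the current update. Over the choice of $\xi_i$, this has probability $O(|\pi_i-\pi_i'|)$. So w.h.p.\ there are $\tO(\eps^{-2})$ drops per update. Each addition is either the first for its row or follows a drop. The additions therefore cost $\tO(m^2/\eps^2)$ amortized time.

\medskip\noindent\emph{Solving.}
Apply Theorem~\ref{thm:main} to the scaled sample, with independent randomness and with its logarithmic factors taken in terms of $n$. This matrix has $\tO(m/\eps^2)$ rows and undergoes $\tO(\eps^{-2})$ rank-one changes per update. These cost $\tO(m^2/\eps^4)$ in total. One solution costs $\tO(m^2/\eps^4)$ for $p=1$, and $m^2\cdot\poly(\eps^{-1}\log n)$ in general. By (F5), it is a $(1+O(\eps))$-approximation for the full problem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that a closed form is not needed for fast dynamic graph regression. At any fixed accuracy, every symmetric norm can be updated in $\tO(nm)$ time, and least absolute deviation can follow row updates in $\tO(m^2)$ time.

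Two questions remain. The first is whether the results for $n\gg m$ hold against an adaptive adversary. The second is whether the polynomial dependence on $1/\eps$ can be removed. Two copies of a row with measured values $Y$ and $-Y$ contribute a constant to the $l_1$ objective while the fitted value lies in $[-Y,Y]$, so a change of $b$ can switch off any set of rows. An exact version of Theorem~\ref{thm:main} would therefore solve any nonsingular subsystem of a preprocessed matrix in $\tO(nm)$ time.

\end{document}
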